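\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathrm{O}}

\title{Reconstruction and Verification of Attractive Gaussian Models\\ and Resistor Networks with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a sparse precision matrix from a few entries of its inverse is a basic problem in structure learning. It includes recovering a network from effective resistances. Lugosi, Truszkowski, Velona, and Zwiernik (JMLR 2021) solved it with near-linearly many queries for graphs of bounded degree and treewidth, provided that the weights are \emph{generic}. For effective resistances, where genericity is not assumed, Bennett, Black, Nayyeri, and Warton (2025) noted that no subquadratic algorithm is known for any graph family beyond bounded-degree trees. They could also verify a hypothesized network only against its subgraphs and supergraphs. We close both gaps for \emph{attractive} models on $n$ variables, which include all resistor networks, with no genericity or conditioning assumption.
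\begin{enumerate}
  \item We reconstruct connected bounded-degree models exactly, in polynomial time, from $\Ord(n\log^8 n)$ expected queries whenever the graph is planar, has bounded genus or bounded treewidth, or is a unique-neighbor expander. This is optimal up to logarithmic factors.
  \item We verify every connected bounded-degree hypothesis against all attractive alternatives with $\Ord(n)$ deterministic, non-adaptive queries. This is optimal.
\end{enumerate}
\end{abstract}

\section{INTRODUCTION}
The graph of a Gaussian graphical model is the support of its precision matrix $K=\Sigma^{-1}$. Most methods for learning this graph start from all $n^2$ entries of the covariance matrix $\Sigma$, even when the graph has only $\Ord(n)$ edges. To avoid this cost, \citet{LTVZ} introduced \emph{covariance queries}: the learner adaptively requests single entries of $\Sigma$ and must recover the support of $K$.

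They showed that $\Ord(n\log^5 n)$ queries suffice for connected graphs of bounded degree and treewidth. Their algorithm requires $\Sigma$ to be \emph{generic}, meaning that the rank of every submatrix equals the size of a corresponding minimum separator. Randomly drawn weights have this property, but natural models often do not. A grid with equal weights already violates it because of its symmetries.

A closely related problem is to learn a network from \emph{effective resistances}, a standard similarity measure in graph learning \citep{HMMT}. \citet{BBNW} studied its query complexity without assuming genericity. They obtained a linear bound for bounded treewidth when a tree decomposition is \emph{given}, and pointed out that no subquadratic algorithm is otherwise known for any family beyond bounded-degree trees. They also tested equality with a known network in $n-1$ queries, but only under the promise that edges were either all added or all removed. We review both works in Section~\ref{sec:overview}.

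These results leave two questions. Can graphs with cycles, such as planar graphs, be reconstructed from $\mathrm{o}(n^2)$ queries for \emph{every} choice of weights? And can a hypothesis be verified with $\mathrm{o}(n^2)$ queries when it may have both missing and spurious edges?

\subsection{Our Contribution}
We answer both questions affirmatively for bounded-degree \emph{attractive} models, in which $K$ has non-positive off-diagonal entries. Resistor networks with arbitrary positive conductances are a special case.

First, we give a polynomial-time algorithm that recovers $K$ exactly from $\Ord(n\log^8 n)$ queries in expectation (Theorem~\ref{thm:main}). It covers planar graphs, graphs of bounded genus, graphs of bounded treewidth, and almost all regular graphs of any fixed degree at least five. It needs no embedding or decomposition, and the weights may be chosen adversarially after the graph. Our technical contribution is a way to handle the accidental linear relations among columns of $\Sigma$ that genericity rules out. We prove that a few rows of $\Sigma$ refute every such relation that is not confined behind a small separator, and we find suitable rows by online learning.

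Second, we show that a connected hypothesis of maximum degree $d$ can be verified with $nd^2/2+2n$ non-adaptive queries (Theorem~\ref{thm:verify}). This result places no further restriction on the hypothesized graph and none on the hidden graph.

For fixed degree, the first bound is optimal up to logarithmic factors and the second up to a constant. Without attractiveness, both tasks need $\Omega(n^2)$ queries even on planar graphs of bounded degree and treewidth (Proposition~\ref{prop:lower}).

\subsection{Related Work}
The closest studies are \citep{LTVZ} and \citep{BBNW}. Covariance queries have also been used to test separation numbers \citep{DLZ} and properties of trees \citep{BCLZ}. Attractive models have been studied extensively in the sampling setting \citep{LUZ,KKMM}, where the estimators use all pairs of variables. \citet{CIM} recovered the conductances of certain circular planar networks from all boundary measurements.

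For shortest-path queries on unweighted bounded-degree graphs, \citet{KMZ} gave an $\tilde\Ord(n^{3/2})$ reconstruction bound, which \citet{BG26} improved to $n^{4/3+\mathrm{o}(1)}$. Like \citet{KMZ}, we use the rows of selected vertices to narrow down possible neighbors. Their analysis relies on properties of shortest paths that covariances do not have.

We use several established tools. We count zero patterns separately for each sparsity pattern, as in \citep{AV,SO}. Our online subroutine is the reweighting and rounding scheme for set cover \citep{BrG,AABN}. The sign argument in Lemma~\ref{lem:nodal} follows those of \citet{Tutte} and \citet{vdH} for planar graphs. We also use important separators \citep{Marx,CLL} and the isolation of a terminal by subsampling, as in \citep{LP}.

\section{BACKGROUND}
Let $G$ be a connected graph on $V=\{1,\dots,n\}$ with $n\ge2$. For $S\subseteq V$, let $N[S]$ consist of $S$ and its neighbors, and let $\partial S=N[S]\setminus S$. We call $S$ connected if it induces a connected subgraph. Let $e_v$ be the $v$th standard vector, $\supp(z)$ the set of indices of non-zeros of $z$, and $M_{A,B}$ the submatrix of $M$ with rows $A$ and columns $B$. Queries return exact real numbers, and time is measured in arithmetic operations and comparisons.

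\subsection{Attractive Models}
An \emph{attractive model} on $G$ is a symmetric positive definite matrix $K$ such that, for $u\ne v$, we have $K_{uv}<0$ if $uv$ is an edge and $K_{uv}=0$ otherwise. A \emph{covariance query} returns an entry of $\Sigma=K^{-1}$. We use the following standard fact.

\begin{proposition}\label{prop:pos}
For every non-empty $U\subseteq V$, the entries of $(K_{U,U})^{-1}$ are non-negative, and they are positive if $U$ is connected. In particular, all entries of $\Sigma$ are positive.
\end{proposition}

Indeed, for large $\lambda$ we have $K_{U,U}=\lambda(I-A)$, where $A$ is non-negative, is positive on edges, and has spectral radius below one. Hence $(K_{U,U})^{-1}=\lambda^{-1}\sum_{i\ge0}A^i$.

\subsection{Effective Resistance Queries}\label{sec:er}
Let $L$ be the Laplacian of $G$ with arbitrary positive conductances. An \emph{effective resistance query} returns $\rho(u,v)=(e_u-e_v)^\top L^\dagger(e_u-e_v)$.

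Fix $o\in V$ and let $K=L+e_oe_o^\top$, which is an attractive model on $G$. Since $K\mathbf 1=e_o$, we have $\Sigma e_o=\mathbf 1$. Thus $x=\Sigma(e_u-e_v)$ satisfies $x_o=0$ and $Lx=e_u-e_v$. This gives $\rho(u,v)=\Sigma_{uu}+\Sigma_{vv}-2\Sigma_{uv}$, and hence
\[
  \Sigma_{uv}=1+\tfrac12\bigl(\rho(u,o)+\rho(v,o)-\rho(u,v)\bigr).
\]
After $n-1$ initial queries, each covariance query can therefore be simulated by at most one resistance query. All our upper bounds carry over to resistor networks in this way.

\subsection{Overview of Previous Results}\label{sec:overview}
\citet{LTVZ} assume that, for all $A,B\subseteq V$, the rank of $\Sigma_{A,B}$ equals the minimum size of a set separating $A$ from $B$. This lets them find a small balanced separator by rank computations and recurse. To see how the assumption fails, take the cycle $1,2,3,4$ with equal weights and equal diagonal entries. The submatrix $\Sigma_{\{1,3\},\{2,4\}}$ has rank one, although separating the two pairs takes two vertices.

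\citet[Theorem 6.3]{BBNW} reconstruct a network from $\Ord(k^2n)$ resistance queries when a tree decomposition of width $k$ is supplied. Their equality test (Theorem 3.5 there) uses a strict form of Rayleigh monotonicity, so all conductances must change in the same direction.

On unweighted trees, effective resistance equals distance. The lower bound for distance queries by \citet{BaG} thus shows that reconstruction needs $\Omega(n\log n)$ queries even for trees of maximum degree three.

\subsection{Important Separators}
A \emph{$\beta$-pocket} is a non-empty connected set $Y\subseteq V$ with $|\partial Y|\le\beta$. We use the bound on important separators in the following form.

\begin{proposition}[\citealp{Marx,CLL}]\label{prop:imp}
Let $r\in V$ and $R\subseteq V\setminus\{r\}$. Among the $\beta$-pockets that contain $r$ and are disjoint from $R$, at most $4^\beta$ are maximal under inclusion.
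\end{proposition}

To obtain this form, join a new vertex $s$ to all of $R$. A maximal pocket $Y$ is the component of $r$ in $G-\partial Y$, and no $r$--$s$ separator of size at most $|\partial Y|$ leaves a component strictly containing $Y$. So $\partial Y$ is an important $r$--$s$ separator of size at most $\beta$, and there are at most $4^\beta$ of those.

\section{NEAR-LINEAR RECONSTRUCTION}
This section proves the following theorem. Hidden constants may depend on $d$ and $t$, but not on the entries of $K$.

\begin{theorem}\label{thm:main}
Fix positive integers $d$ and $t$. There is a randomized polynomial-time algorithm that, given covariance queries to an attractive model on a connected graph $G$ of maximum degree at most $d$, always outputs $K$. It makes $\Ord(n\log^8 n)$ queries in expectation if at least one of the following holds:
\begin{enumerate}
  \item[(a)] $G$ has no $K_{3,t}$ minor;
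  \item[(b)] $G$ has treewidth at most $t$;
  \item[(c)] for every $S\subseteq V$ with $|S|\le n/t$, at least $|S|/t$ vertices outside $S$ have exactly one neighbor in $S$.
\end{enumerate}
\end{theorem}

By Euler's formula, (a) holds with $t=3$ for planar graphs and with $t=2g+3$ for graphs of Euler genus $g$. Condition (c) holds, for suitable $t$, for almost every $d$-regular graph with $d\ge5$. In such graphs, sets of small linear size satisfy $|\partial S|\ge(d-9/4)|S|$ \citep[Theorem 4.16]{HLW}. At least $2|\partial S|-d|S|\ge|S|/2$ vertices of $\partial S$ then have a unique neighbor in $S$.

\subsection{Stars and Footprints}
We compute the rows of $\Sigma$ one at a time. The known rows suggest sparse linear relations among the columns, and we use these relations to fill in a new row from a few of its entries.

\begin{definition}[Star and footprint]
A \emph{$q$-star} is a vector $z\in\R^V$ with at most $q$ non-zeros, exactly one of which is positive. The index of the positive entry is its \emph{center}. The \emph{footprint} of $z$ is $F(z)=\supp(\Sigma z)$. We say that $z$ \emph{survives} $H\subseteq V$ if $F(z)\cap H=\emptyset$, i.e., $\Sigma_{H,V}z=0$.
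\end{definition}

Footprints are non-empty, and $\supp(z)\subseteq N[F(z)]$ because $z=K(\Sigma z)$. The rows in $H$ tell us which stars survive $H$, and the rows in $\supp(z)$ tell us $F(z)$. The column $Ke_a$ is a $(d+1)$-star with center $a$ and footprint $\{a\}$.

Although there are infinitely many stars, there are few footprints.

\begin{lemma}\label{lem:count}
The $q$-stars have at most $n^{3q}$ distinct footprints.
\end{lemma}
\begin{proof}
Fix $T=\supp(z)$, for which there are at most $n^q$ choices. Let $W$ be the span of those rows $\Sigma_{v,T}$ that are orthogonal to $z_T$. Then $v\notin F(z)$ if and only if $\Sigma_{v,T}\in W$. Since $W$ is spanned by at most $q$ rows, it has at most $(n+1)^q\le n^{2q}$ possibilities.
\end{proof}

Some footprints are explained by small separators.

\begin{lemma}\label{lem:pocket}
If $Y$ is a $\beta$-pocket and $u\in Y$, there is a $(\beta+1)$-star with support $\{u\}\cup\partial Y$ and footprint $Y$.
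\end{lemma}
\begin{proof}
Let $h$ equal $(K_{Y,Y})^{-1}e_u$ on $Y$ and zero elsewhere. By Proposition~\ref{prop:pos}, $h$ is positive on $Y$. Hence $z=Kh$ equals $e_u$ on $Y$, is negative on $\partial Y$, and vanishes elsewhere.
\end{proof}

Other footprints arise from cancellations and need not have small boundaries. We therefore cannot tell in advance which relations a new row will respect. The next lemma lets us guess safely: a wrong guess yields an inconsistent system, never a wrong row.

\begin{lemma}\label{lem:cert}
Let $A,H\subseteq V$ and $r\in A$, and consider the following linear system in $f\in\R^V$:
\begin{equation}\label{eq:system}
\begin{aligned}
  f_v&=\Sigma_{vr} &&\text{for all } v\in A\cup H,\\
  z^\top f&=0 &&\text{for all $(d+1)$-stars $z$ that survive $H$ and have center outside $A$.}
\end{aligned}
\end{equation}
If it has a solution, the solution is $\Sigma e_r$. Otherwise, some $(d+1)$-star $z$ that survives $H$ and has center outside $A$ satisfies $r\in F(z)$.
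\end{lemma}
\begin{proof}
Let $f$ be a solution and $g=f-\Sigma e_r$. For $a\in A\cup H$, we have $g_a=0$. For any other $a$, the star $Ke_a$ appears in \eqref{eq:system} and $a\ne r$, so $(Kg)_a=0$. Thus $g^\top Kg=0$, which gives $g=0$.

If there is no solution, then $\Sigma e_r$ violates an equation of the second kind. For the corresponding star, $(\Sigma z)_r\ne0$.
\end{proof}

\subsection{Hitting Footprints Online}
When a star obstructs the algorithm, we refute it by computing a row in its footprint. We want each such row to refute many other stars as well. The following procedure, which we call a \emph{hitter}, achieves this.

Fix $q$ and let $\gamma=3q\ln n$. A hitter maintains a set $H$, initially empty, and weights $\omega_v$, initially $1/n$. A \emph{request} is the footprint $F$ of a $q$-star that survives the current $H$. It is handled as follows.
\begin{itemize}
  \item If $\omega(F)=\sum_{v\in F}\omega_v\le2$, add each $v\in F$ to $H$ independently with probability $\min\{1,\gamma\omega_v\}$, and then double $\omega_v$ for all $v\in F$.
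  \item Otherwise, add one arbitrary vertex of $F$ to $H$. We call such a request \emph{heavy}.
\end{itemize}

\begin{lemma}\label{lem:hitter}
A hitter never receives more than $n\log_2(4n)+n$ requests. Suppose that there is a fixed set $X$ that each request meets with probability at least $1/4$, conditioned on the past. Then the expected number of requests is $\Ord(1+|X|\log n)$, and the expected final size of $H$ is $\Ord(\log n+|X|\log^2 n)$.
\end{lemma}
\begin{proof}
A weight is doubled only when it is at most $2$, so each weight is doubled at most $\log_2(4n)$ times. Every request doubles a weight or enlarges $H$, which proves the first claim.

Next, fix a footprint $F$ and let
\[
  \Phi=\mathbf 1[F\cap H=\emptyset]\cdot\exp\bigl(\gamma(\omega(F)-1)\bigr).
\]
Initially $\Phi\le1$. Sampling a vertex $v\in F$ and doubling its weight multiplies $\Phi$, in conditional expectation, by $(1-\min\{1,x\})\mathrm e^{x}\le1$, where $x=\gamma\omega_v$. No other operation increases $\Phi$, so it is a non-negative supermartingale. If $F$ ever becomes a heavy request, then $\Phi>\mathrm e^\gamma$ at that time. This has probability at most $\mathrm e^{-\gamma}=n^{-3q}$, and it can happen only once for $F$. By Lemma~\ref{lem:count}, the expected number of heavy requests is at most one.

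Every other request that meets $X$ doubles a weight in $X$. Hence at most $1+|X|\log_2(4n)$ requests meet $X$ in expectation, and the expected total number of requests is at most four times as large. Finally, each request adds at most $2\gamma$ vertices in conditional expectation.
\end{proof}

\subsection{General Result}
Our algorithm needs the following property. It says that a few rows refute all stars that do not stay inside a pocket.

\begin{definition}[Confining family]\label{def:conf}
A family of attractive models is \emph{confining} if, for every $q$, there are integers $\beta(q)\ge q$ and $c(q)$ with the following property. For every model in the family and every non-empty $R\subseteq V$, there is a set $X$ with $|X|\le c(q)|R|\log n$ such that, for every $q$-star $z$ surviving $X$, the set $N[F(z)]$ lies in a $\beta(q)$-pocket disjoint from $R$.
\end{definition}

\begin{theorem}\label{thm:general}
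Fix $d$ and a confining family. Algorithm~\ref{alg:main} runs in polynomial time and returns $K$ for every attractive model of maximum degree at most $d$. If the model also belongs to the family, the algorithm makes $\Ord(n\log^8 n)$ queries in expectation.
\end{theorem}

The sets $X$ are used only in the analysis. The algorithm needs just the constants
\[
  \beta_0=\beta(d+1),\qquad q_1=\beta_0+1,\qquad \beta_1=\beta(q_1).
\]
All hitters use the parameter $q=q_1$, which exceeds $d+1$. We work with levels $j=0,1,\dots,J$, where $J=\lceil\log_2 n\rceil$, and set
\[
  D_j=1+16^{\beta_1}\,n/2^j=\Ord(n/2^j).
\]

For $R\subseteq V$ and $r\in V$, let $B_R(r)$ consist of $r$ and all vertices $v$ for which there are $q_1$-stars $z,z'$ surviving $R$, possibly equal, with
\[
  r\in\supp(z),\qquad v\in\supp(z'),\qquad \supp(z)\cap\supp(z')\ne\emptyset.
\]
We call $z$ and $z'$ \emph{witnesses} for $v$. The set $B_R(r)$ is determined by the rows in $R$, and it is where we will query row $r$. Note that $B_\emptyset(r)=V$. The next lemma shows that $B_R(r)$ contains the relevant pockets and that it can be made small.

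\begin{lemma}\label{lem:ball}
The following hold.
\begin{enumerate}
  \item[(i)] If $R\ne\emptyset$ and $Y$ is a $\beta_0$-pocket that contains $r$ and is disjoint from $R$, then $Y\subseteq B_R(r)$.
  \item[(ii)] For a model in the confining family and any $j\le J$, there is a set $X$ of size $\Ord(2^j\log^2 n)$ such that $|B_X(r)|\le D_j$ for all $r\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $v\in Y$ and apply Lemma~\ref{lem:pocket} to $r$ and to $v$. Both stars survive $R$, and both supports contain $\partial Y$. This set is non-empty because $G$ is connected and $Y\ne V$.

For (ii), Lemmas~\ref{lem:count} and~\ref{lem:pocket} show that there are $n^{\Ord(1)}$ different $2\beta_1$-pockets. By random sampling and a union bound, some non-empty set $R$ of size $\Ord(2^j\log n)$ meets all those with more than $n/2^j$ vertices. Let $X$ be given by Definition~\ref{def:conf} for this $R$ and $q=q_1$.

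Take $v\in B_X(r)\setminus\{r\}$. The supports of its witnesses lie in two intersecting $\beta_1$-pockets disjoint from $R$. Their union is a $2\beta_1$-pocket that contains $r$ and $v$ and is disjoint from $R$. By Proposition~\ref{prop:imp}, all such $v$ lie in at most $4^{2\beta_1}$ maximal pockets of this kind. Each of them avoids $R$ and so has at most $n/2^j$ vertices.
\end{proof}

Algorithm~\ref{alg:main} uses two hitters at each level $j\ge1$. The first builds a set $R_j$ that makes every $B_{R_j}(r)$ small, and $R_j$ is then frozen. The second builds a set $H_j$ that refutes the stars responsible for inconsistent systems. All rows needed for either purpose are obtained from level $j-1$ and stored.

\begin{algorithm}[tb]
\caption{Reconstruction from covariance queries}\label{alg:main}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
  \State Start two new hitters, with sets $R_j$ and $H_j$
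  \While{some $r$ has $|B_{R_j}(r)|>2D_j$}
    \State Draw $v$ uniformly from $B_{R_j}(r)\setminus\{r\}$ and find a pair of witnesses for it
    \State Let $z$ be one of the two, chosen by a fair coin, and call \Call{Refute}{$j,R_j,z$}
  \EndWhile
\EndFor
\State Call \Call{Row}{$J,r$} for all $r\in V$ and \Return $\Sigma^{-1}$
\Statex
\Procedure{Row}{$j,r$}
  \If{$j=0$} query all of row $r$ and \Return it \EndIf
  \State Query $\Sigma_{vr}$ for all $v\in A=B_{R_j}(r)$
  \If{\eqref{eq:system} with $H=H_j$ has a solution $f$} \Return $f$ \EndIf
  \State $f\gets$ \Call{Row}{$j-1,r$}
  \State Find a $(d+1)$-star $z$ that survives $H_j$, has center outside $A$, and satisfies $z^\top f\ne0$
  \State Call \Call{Refute}{$j,H_j,z$} and \Return $f$
\EndProcedure
\Statex
\Procedure{Refute}{$j,H,z$}
  \State Call \Call{Row}{$j-1,u$} for all $u\in\supp(z)$ and compute $F(z)$
  \State Send the request $F(z)$ to the hitter that maintains $H$
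  \State Call \Call{Row}{$j-1,u$} for every vertex $u$ just added to $H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first check correctness. Calls at level $j-1$ never modify $R_j$ or $H_j$. Thus every request is disjoint from the current set of its hitter, and the rows in $R_j$ and $H_j$ are known whenever they are used. In particular, the entries $\Sigma_{vr}$ with $v\in H_j$ in \eqref{eq:system} need no queries. By Lemma~\ref{lem:cert} and induction on $j$, the procedure \textsc{Row} always returns the true row, and the star it looks for exists.

Next, we bound the running time. Fix a support $T$ of constant size and a center. The stars with this support and center that survive a set $H$ form an open cone in $\ker\Sigma_{H,T}$. Once the kernel is computed, testing whether the cone is empty is a linear program of constant size. If the cone is non-empty, it spans the kernel. By enumerating supports and centers, we can therefore form \eqref{eq:system}, compute $B_R(r)$, and find the required stars in polynomial time. By the first claim of Lemma~\ref{lem:hitter}, there are only polynomially many calls in total.

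Now suppose that the model is in the confining family, and fix a level $j\ge1$. We bound the number of calls that this level makes to $\textsc{Row}(j-1,\cdot)$.

Consider the construction of $R_j$, and let $X$ be as in Lemma~\ref{lem:ball}(ii). In each iteration, $|B_{R_j}(r)|>2D_j$ while $|B_X(r)|\le D_j$. So $v\notin B_X(r)$ with probability at least $1/2$, and in that case at least one of its two witnesses does not survive $X$. Each request therefore meets $X$ with conditional probability at least $1/4$. By Lemma~\ref{lem:hitter}, there are $\Ord(2^j\log^3 n)$ requests in expectation, and
\[
  \mathbb E|R_j|=\Ord(2^j\log^4 n).
\]

Then condition on the final set $R_j$ and consider $H_j$. If $R_j=\emptyset$, then $A=V$ and \eqref{eq:system} is always solvable. Otherwise, let $X'$ be given by Definition~\ref{def:conf} for $R=R_j$ and $q=d+1$. We claim that every request to this hitter meets $X'$. Such a request comes from a star $z$ with $r\in F(z)$ and center $a\notin B_{R_j}(r)$. If $z$ survived $X'$, then $r$ and $a$, which both belong to $N[F(z)]$, would lie in one $\beta_0$-pocket disjoint from $R_j$. This contradicts Lemma~\ref{lem:ball}(i). Since $\mathbb E|X'|=\Ord(2^j\log^5 n)$, Lemma~\ref{lem:hitter} gives $\Ord(2^j\log^6 n)$ requests in expectation and
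\[
  \mathbb E|H_j|=\Ord(2^j\log^7 n).
\]
These bounds hold no matter how often, or on which vertices, $\textsc{Row}(j,\cdot)$ is called.

Level $j$ calls $\textsc{Row}(j-1,\cdot)$ a constant number of times per request, and once for each member of $R_j$ and each member of $H_j$. This amounts to $\Ord(2^j\log^7 n)$ calls in expectation. Excluding its own recursive calls, each makes at most $2D_{j-1}=\Ord(n/2^j)$ queries. Summing over the $J$ levels gives $\Ord(n\log^8 n)$. The final $n$ calls to $\textsc{Row}(J,\cdot)$ add $\Ord(n)$ direct queries.
\end{proof}

\subsection{Result on the Three Graph Families}
It remains to show that the models in Theorem~\ref{thm:main} form a confining family. We first use the signs of $K$ to restrict the shape of a footprint.

\begin{lemma}\label{lem:nodal}
Let $z$ be a $q$-star and $S=N[F(z)]$. Then $S$ is connected. If $G$ has no $K_{3,t}$ minor, every component $Z$ of $G-S$ satisfies $|\partial Z|\le qt$.
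\end{lemma}
\begin{proof}
Let $h=\Sigma z$. Suppose that $S$ is disconnected, and take a component $S'$ of $S$ that does not contain the center. Let $h'$ and $z'$ be the restrictions of $h$ and $z$ to $S'$, extended by zero. The vectors $Kh'$ and $K(h-h')$ are supported in $S'$ and $S\setminus S'$, respectively, so $Kh'=z'$. Since $h'\ne0$, the vector $z'$ is non-zero, and it is non-positive. By Proposition~\ref{prop:pos}, $h'=\Sigma z'$ is negative on all of $V$, which contradicts $S'\ne V$.

For the second claim, let $P$ be a component of $\{v:h_v>0\}$. Since $h\le0$ on $\partial P$,
\[
  h_P^\top z_P=h_P^\top K_{P,P}h_P+\sum_{u\in P,\ v\in\partial P}h_uK_{uv}h_v>0.
\]
Hence $P$ contains the center, and there is at most one positive component. The same computation shows that every component of $\{v:h_v<0\}$ contains a negative entry of $z$. So there are at most $q-1$ negative components.

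Each $v\in\partial Z$ lies in $S$ and has a neighbor outside $S$. Thus $h_v=0$, and $v$ has a neighbor at which $h\ne0$. If $z_v=0$, then $\sum_{u\ne v}K_{vu}h_u=0$, so $v$ is adjacent both to $P$ and to a negative component. Suppose that $|\partial Z|>q+(q-1)(t-1)$. Then $t$ vertices of $\partial Z$ are adjacent to $P$ and to the same negative component $P'$. Contracting the disjoint connected sets $P$, $P'$, and $Z$ yields a $K_{3,t}$ minor. Therefore $|\partial Z|\le q+(q-1)(t-1)\le qt$.
\end{proof}

The lemma does not make $S$ a pocket, because $G-S$ can have many components. The main step below is to hit every $S$ for which many of these components meet $R$.

\begin{proposition}\label{prop:conf}
The attractive models of maximum degree at most $d$ whose graphs satisfy (a), (b), or (c) form a confining family.
\end{proposition}
\begin{proof}
It suffices to treat the three cases separately and take the largest constants. Fix $q$ and a non-empty set $R$. Let $\mathcal S$ be the collection of sets $N[F(z)]$ over all $q$-stars $z$. It has at most $n^{3q}$ members by Lemma~\ref{lem:count}, and they are connected by Lemma~\ref{lem:nodal}. Note that if $z$ survives $N[U]$, then $N[F(z)]$ is disjoint from $U$.

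\smallskip\noindent\emph{Case (a).}
Let $b=qt$. Call $S\in\mathcal S$ \emph{branching} if at least $b+2$ components of $G-S$ meet $R$. We construct a set $X_0$ of size $\Ord(|R|\log n)$ that meets every branching set.

Consider the following experiment. For each $p=2^{-i}$ with $1\le i\le\lceil\log_2(4n)\rceil$, form $R_p$ by keeping each vertex of $R$ independently with probability $p$. For each $r\in R_p$, collect the boundaries of all maximal $b$-pockets that contain $r$ and avoid $R_p\setminus\{r\}$. By Proposition~\ref{prop:imp}, we collect at most $b4^b|R|$ vertices in expectation.

Fix a branching set $S$. Choose components $Z_0,\dots,Z_{b+1}$ of $G-S$ that meet $R$, numbered so that $m=|Z_0\cap R|$ is smallest. Take $p$ with $1/(4m)<p\le1/(2m)$. The probability that $Z_0$ contains exactly one vertex of $R_p$ is $mp(1-p)^{m-1}\ge1/8$. Each other $Z_\ell$ has at least $m$ vertices of $R$, so it meets $R_p$ with probability at least $1/8$. These events are independent, and all occur with probability at least $8^{-(b+2)}$.

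Suppose that they all occur, and let $Z_0\cap R_p=\{r\}$. By Lemma~\ref{lem:nodal}, $Z_0$ is a $b$-pocket. It therefore lies in a maximal $b$-pocket $Y$ that avoids $R_p\setminus\{r\}$, and $\partial Y$ is collected. Since $|\partial Y|\le b$, some $Z_\ell$ with $\ell\ge1$ is disjoint from $\partial Y$. If $S$ were also disjoint from $\partial Y$, the connected set $Z_0\cup S\cup Z_\ell$ would lie in $Y$. This is impossible because $Z_\ell$ meets $R_p\setminus\{r\}$. Hence a vertex of $S$ is collected.

Repeat the experiment $\Ord(8^{b}q\log n)$ times. A union bound over $\mathcal S$ and Markov's inequality give the desired set $X_0$.

Let $X=N[R\cup X_0]$. If $z$ survives $X$, then $S=N[F(z)]$ is disjoint from $R$ and is not branching. Let $Y$ be the union of $S$ and all components of $G-S$ that avoid $R$. This set is connected and disjoint from $R$. At most $b+1$ components remain outside it, and each is attached to at most $b$ vertices of $S$. Therefore $|\partial Y|\le(b+1)bd$.

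\smallskip\noindent\emph{Case (b).}
Take a rooted tree decomposition of width at most $t$. For each $r\in R$, mark one node whose bag contains $r$, and then close the marked nodes under least common ancestors. At most $2|R|$ nodes are marked, and each component of the unmarked nodes is adjacent to at most two marked ones. Let $X_0\supseteq R$ be the union of the marked bags.

Each component of $G-X_0$ appears in only one component of unmarked nodes, so its boundary lies in at most two marked bags. It is thus a $2(t+1)$-pocket disjoint from $R$. Let $X=N[X_0]$. If $z$ survives $X$, the connected set $N[F(z)]$ lies in one of these pockets.

\smallskip\noindent\emph{Case (c).}
By Lemma~\ref{lem:count} and random sampling, some set $X_0$ of size $\Ord(\log n)$ meets all footprints of $q$-stars with more than $n/t$ vertices. Let $s=(d+1)qt$, and let $X$ consist of $X_0$ and all vertices within distance $s$ of $R$.

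Suppose that $z$ survives $X$, so that $|F(z)|\le n/t$. If $v\notin F(z)$ has exactly one neighbor $u\in F(z)$, then $z_v=K_{vu}(\Sigma z)_u\ne0$. There are at most $q$ such vertices, so (c) gives $|F(z)|\le qt$. Thus $S=N[F(z)]$ has at most $s$ vertices and is itself a $ds$-pocket. If it met $R$, it would lie entirely in $X$, contradicting $F(z)\cap X=\emptyset$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:conf}.

\section{LINEAR VERIFICATION}
We now suppose that a hypothesis $K'$ is given and ask whether it equals the hidden model $K$. None of the conditions (a)--(c) is needed in this section.

\subsection{Our Result}
\begin{theorem}\label{thm:verify}
Let $K'$ be an attractive model on a connected graph $G'$, let $\Sigma'=(K')^{-1}$, and fix $o\in V$. Let $K$ be any attractive model. If $\Sigma$ and $\Sigma'$ agree on row $o$ and on all pairs at distance at most two in $G'$, including the diagonal, then $K=K'$.

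In particular, if $G'$ has maximum degree $d$, then $nd^2/2+2n$ non-adaptive queries decide whether $K=K'$.
\end{theorem}

The idea is that the local entries force all entries of $\Sigma K'-I$ to have the same sign. A single row then serves as a checksum in which errors cannot cancel.

\begin{proof}
Fix $a\in V$. Let $T$ consist of $a$ and its neighbors in $G'$, let $U=V\setminus T$, and let $h=\Sigma K'e_a$. Since $K'e_a$ is supported on $T$ and $\Sigma_{T,T}=\Sigma'_{T,T}$, the vector $h$ equals $e_a$ on $T$. Moreover, $Kh=K'e_a$ vanishes on $U$, so
\[
  K_{U,U}h_U=-K_{U,a}\ge0.
\]
Proposition~\ref{prop:pos} gives $h_U\ge0$. As $a$ was arbitrary, all entries of $M=\Sigma K'-I$ are non-negative.

On the other hand, $M\Sigma'e_o=\Sigma e_o-\Sigma'e_o=0$. All entries of $\Sigma'e_o$ are positive, so $M=0$ and $K=K'$. Finally, there are at most $nd^2/2$ pairs of distinct vertices at distance at most two.
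\end{proof}

By Section~\ref{sec:er}, a resistor network is therefore determined, among all weighted networks, by its resistances to one vertex and between vertices at distance at most two.

\subsection{Lower Bounds}
We finally show that the linear bound is optimal and that attractiveness cannot simply be dropped from either theorem.

\begin{proposition}\label{prop:lower}
The following hold for algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
  \item[(i)] Verifying any attractive model requires $\Omega(n)$ covariance queries, and verifying any resistor network requires $\Omega(n)$ resistance queries.
  \item[(ii)] If $K$ may have off-diagonal entries of both signs, verification and reconstruction require $\Omega(n^2)$ covariance queries. This holds even if the graph is promised to be connected and planar, with maximum degree at most five and treewidth at most three.
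\end{enumerate}
\end{proposition}
\begin{proof}
For (i), let $K=K'-\varepsilon K'e_ve_v^\top K'$ with $0<\varepsilon<1/K'_{vv}$. Its off-diagonal entries are non-positive, and its inverse is
\[
  \Sigma'+\frac{\varepsilon}{1-\varepsilon K'_{vv}}\,e_ve_v^\top.
\]
If $K'$ comes from a network as in Section~\ref{sec:er} and $v\ne o$, then $K\mathbf 1=e_o$. So $K$ also comes from a network, and only the resistances involving $v$ change. Detecting this change for a uniformly random $v$ takes $\Omega(n)$ queries.

For (ii), let $K'$ be a model on a tree of maximum degree three with $\Omega(n)$ leaves. For two leaves $u$ and $v$, let $\Sigma=\Sigma'+\varepsilon(e_ue_v^\top+e_ve_u^\top)$ with small $\varepsilon>0$. By the Woodbury identity, $K=\Sigma^{-1}$ differs from $K'$ only within the set $N[\{u,v\}]$, which has at most four vertices. The tree edges remain, and $K_{uv}=-\varepsilon K'_{uu}K'_{vv}+\Ord(\varepsilon^2)\ne0$. The new graph is contained in the tree plus a clique on two leaves and their neighbors, so it satisfies the promise. Only one pair has changed its covariance, and it can be any of $\Omega(n^2)$ pairs.
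\end{proof}

\section{CONCLUSION AND DISCUSSION}
We have studied covariance and effective resistance queries for attractive models with arbitrary weights. For bounded degree, $\Ord(n\log^8 n)$ queries reconstruct models on planar graphs, graphs of bounded genus or treewidth, and unique-neighbor expanders. Moreover, $\Theta(n)$ queries verify a hypothesis on any connected graph of bounded degree.

We have not obtained near-linear reconstruction for \emph{all} bounded-degree graphs. Algorithm~\ref{alg:main} remains correct on them, but we bound its query count only for confining families. Our constants are exponential in a polynomial of $d$ and $t$, and the exponent of the running time grows with these parameters. The algorithm of \citet{LTVZ} is thus faster where its assumptions hold. Finally, we rely on exact answers, as is unavoidable when edges may be arbitrarily weak. It would be interesting to determine the precision needed when the weights are bounded away from zero.

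\begin{thebibliography}{99}
\bibitem[Ahsen and Vidyasagar(2019)]{AV} M.~E. Ahsen and M.~Vidyasagar. An approach to one-bit compressed sensing based on probably approximately correct learning theory. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Alon et~al.(2009)]{AABN} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 39(2), 2009.
\bibitem[Bastide and Groenland(2025)]{BaG} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. \emph{Random Struct. Algorithms}, 2025.
\bibitem[Bennett et~al.(2025)]{BBNW} H.~Bennett, M.~Black, A.~Nayyeri, and E.~Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.
\bibitem[Br\"onnimann and Goodrich(1995)]{BrG} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.}, 14, 1995.
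\bibitem[Buraczewski and Gawrychowski(2026)]{BG26} A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.
\bibitem[Burova et~al.(2026)]{BCLZ} S.~Burova, F.~Calvillo, G.~Lugosi, and P.~Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.
\bibitem[Chen et~al.(2009)]{CLL} J.~Chen, Y.~Liu, and S.~Lu. An improved parameterized algorithm for the minimum node multiway cut problem. \emph{Algorithmica}, 55(1), 2009.
\bibitem[Curtis et~al.(1998)]{CIM} E.~B. Curtis, D.~Ingerman, and J.~A. Morrow. Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.}, 283, 1998.
\bibitem[Devroye et~al.(2024)]{DLZ} L.~Devroye, G.~Lugosi, and P.~Zwiernik. Property testing in graphical models: testing small separation numbers. arXiv:2405.10412, 2024.
\bibitem[Hoory et~al.(2006)]{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4), 2006.
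\bibitem[Hoskins et~al.(2018)]{HMMT} J.~Hoskins, C.~Musco, C.~Musco, and C.~Tsourakakis. Inferring networks from random walk-based node similarities. In \emph{NeurIPS}, 2018.
\bibitem[Kannan et~al.(2018)]{KMZ} S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Trans. Algorithms}, 14(4), 2018.
\bibitem[Kelner et~al.(2020)]{KKMM} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020.
\bibitem[Lauritzen et~al.(2019)]{LUZ} S.~Lauritzen, C.~Uhler, and P.~Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. \emph{Ann. Statist.}, 47(4), 2019.
\bibitem[Li and Panigrahi(2020)]{LP} J.~Li and D.~Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In \emph{FOCS}, 2020.
\bibitem[Lugosi et~al.(2021)]{LTVZ} G.~Lugosi, J.~Truszkowski, V.~Velona, and P.~Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. \emph{J. Mach. Learn. Res.}, 22, 2021.
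\bibitem[Marx(2006)]{Marx} D.~Marx. Parameterized graph separation problems. \emph{Theoret. Comput. Sci.}, 351(3), 2006.
\bibitem[Sakaue and Oki(2023)]{SO} S.~Sakaue and T.~Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. In \emph{AISTATS}, 2023.
\bibitem[Tutte(1963)]{Tutte} W.~T. Tutte. How to draw a graph. \emph{Proc. London Math. Soc.}, 13, 1963.
\bibitem[van der Holst(1995)]{vdH} H.~van der Holst. A short proof of the planarity characterization of Colin de Verdi\`ere. \emph{J. Combin. Theory Ser. B}, 65(2), 1995.
\end{thebibliography}

\end{document}
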